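# Exact Convergence Rates of the Classical Trust Region Method for Nonlinear Equations under a Local Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—Trust region methods whose radius is tied to the residual converge superlinearly under a local error bound. We study the classical method, in which the reduction ratio controls the radius and the subproblems are solved exactly. Assume a local error bound, a Hölder continuous Jacobian and a sufficiently accurate model. Every bounded run that reaches a small residual then reduces the merit function R-linearly, with an explicit factor that depends only on the algorithm parameters and the Hölder exponent. This factor is attained. For the Newton model on smooth problems, the iterates converge locally if the initial radius is small and the solution set satisfies a generic curvature condition. Without that condition they can oscillate forever. At saddle-shaped solution sets, no infinite Newton run converges superlinearly. If, in addition, the extreme principal curvatures differ in size by a factor at most 3/2 and a generic eigenvalue condition holds, then with the standard parameters the merit function has exact order $8^{-k}$, whatever the conditioning. These conditions hold with high probability for Gaussian quadratic systems with sufficiently many unknowns per equation.

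**Index Terms**—nonlinear equations, trust region method, local error bound, Hölder continuity, nonisolated solutions, exact convergence rate

## I. Introduction

This paper concerns the system of nonlinear equations

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable, with Jacobian $J(x)$ and nonempty solution set $X^*$. Norms are Euclidean, and $f(x)=\frac12\|F(x)\|^2$ is the merit function. We write $F_k=F(x_k)$ and $J_k=J(x_k)$.

A trust region method obtains its trial step from the subproblem

$$\min\ q_k(d)=\tfrac12\|F_k+B_kd\|^2+\tfrac12d^TS_kd\quad\text{subject to}\quad\|d\|\le\Delta_k. \tag{2}$$

The *Gauss–Newton model* has $B_k=J_k$ and $S_k=0$. The *Newton model* has $B_k=J_k$ and $S_k=\nabla^2f(x_k)-J_k^TJ_k$, so it is the second order Taylor polynomial of $f$.

The classical method solves (2) exactly and adjusts $\Delta_k$ according to the ratio of actual to predicted reduction [7], [8]. Its fast local convergence is proved by showing that the constraint becomes inactive; see [8], and [11] for a recent treatment of radius rules. That argument uses a nonsingular Hessian, which is impossible at nonisolated solutions. The usual substitute is the following condition.

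**Definition 1.1:** $F$ satisfies a *local error bound* at $x^*\in X^*$ if there is $c_0>0$ such that $c_0\operatorname{dist}(x,X^*)\le\|F(x)\|$ for all $x$ near $x^*$.

For instance, $F(x)=x_3-x_1x_2$ satisfies it at every solution, although no solution is isolated.

Yamashita and Fukushima [13] proved quadratic convergence of a Levenberg–Marquardt method under this condition. Zhang and Wang [15] and Fan [5] obtained superlinear trust region methods by tying $\Delta_k$ to a power of $\|F_k\|$. Yuan et al. [14] combined a radius proportional to $\|F_k\|$ with BFGS matrices. Fu [6] derived the order $1+\nu$ for their method, under assumptions that include an error bound with $c_0\ge1$, a $\nu$-Hölder Jacobian and $\|B_k-J_k\|=O(\operatorname{dist}(x_k,X^*))$. These methods all abandon the classical radius rule. They leave open whether this is necessary, and what the classical method does.

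The closest earlier work is that of Rebjock and Boumal [9], [10] on minimization under the Polyak–Łojasiewicz inequality. They observed that small negative eigenvalues of the Hessian push exact steps to the boundary, and showed that the iterates can then leave a neighborhood of a minimizer. They proved linear convergence for Cauchy steps, at a rate depending on the conditioning, and superlinear convergence for truncated conjugate gradient steps. To our knowledge, the rate with exact steps has not been determined.

We prove the following results for exact steps.

1. **The exact worst-case rate** (Theorems 2.1 and 2.2). Assume the error bound, a $\nu$-Hölder Jacobian and a model accuracy condition weaker than that of [6]. Every bounded run that reaches a small residual satisfies $f(x_k)=O(\chi^k)$. The factor $\chi$ depends only on $\nu$ and the algorithm parameters, and it is attained for every choice of them. For the standard parameters and $\nu=1$, $\chi\approx0.7607$.

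2. **Convergence of the iterates** (Theorem 3.1). For the Newton model on a smooth problem, a small initial radius and a generic curvature condition on $X^*$ guarantee local convergence. Example 4.3 shows that without curvature the iterates can oscillate forever, even for analytic $F$.

3. **A universal rate** (Theorem 3.2). If $X^*$ is saddle-shaped at the limit of an infinite Newton run, the convergence is linear and no faster. Suppose also that the parameters are standard, the curvature ratio is at most $3/2$, and a generic eigenvalue condition holds. Then the radius updates enter a cycle of length four, and $f(x_k)$ has exact order $8^{-k}$.

Thus, on an open class of problems, exact steps with the classical radius converge only linearly, whereas truncated conjugate gradient steps converge superlinearly [10]. As in [6], the accuracy of $B_k$ is an assumption; we do not derive it for BFGS matrices.

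Section II states the method and determines its worst-case rate. Section III treats the local behavior of the Newton model. Section IV gives examples, and Section V concludes.

## II. The Classical Trust Region Method and Its Worst-Case Rate

Put $f_k=f(x_k)$, $\phi_k=\|F_k\|$, $e_k=\operatorname{dist}(x_k,X^*)$ and $s_k=\|d_k\|$. Define

$$Ared_k=f_k-f(x_k+d_k),\qquad Pred_k=f_k-q_k(d_k),\qquad \rho_k=\frac{Ared_k}{Pred_k}.$$

**Algorithm 2.1.**

*Step 0.* Choose $0<\eta<\eta_1<\eta_2<1$, $0<\gamma_1<1<\gamma_2$, $0<\Delta_0\le\bar\Delta$ and $x_0$. Set $k=0$.

*Step 1.* Stop if $F_k=0$.

*Step 2.* Let $d_k$ be any global minimizer of (2). Stop if $Pred_k=0$.

*Step 3.* If $\rho_k>\eta$, accept the step and set $x_{k+1}=x_k+d_k$. Otherwise set $x_{k+1}=x_k$.

*Step 4.* If $\rho_k<\eta_1$, choose $\Delta_{k+1}\in[\gamma_1s_k,\gamma_1\Delta_k]$. If $\rho_k>\eta_2$ and $s_k=\Delta_k$, set $\Delta_{k+1}=\min\{\gamma_2\Delta_k,\bar\Delta\}$. In all other cases set $\Delta_{k+1}=\Delta_k$.

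*Step 5.* Increase $k$ by one and return to Step 1.

The *standard parameters* are $\eta_1=\gamma_1=1/4$, $\eta_2=3/4$ and $\gamma_2=2$, with any $\eta\in(0,1/4)$ [8, Algorithm 4.1]. The index $k$ counts rejected steps as well as accepted ones.

The letters $c,C$ denote positive constants independent of $k$, which may change from line to line. We write $a_k\asymp b_k$ if $cb_k\le a_k\le Cb_k$ for all large $k$.

**Assumption 2.1**

(1) The iterates lie in a compact set $\Omega$.

(2) $J$ is Hölder continuous of order $\nu\in(0,1]$ on bounded sets.

(3) A local error bound holds at every point of $X^*\cap\Omega$.

(4) $\|B_k-J_k\|\le C\phi_k^\nu$ and $\|S_k\|\le C\phi_k$.

Condition (1) holds if the initial level set of $f$ is bounded. Condition (4) covers the Gauss–Newton model, the matrices assumed in [6], and the Newton model when $F\in C^2$.

By compactness and Taylor's formula, for $d$ in any fixed bounded set,

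$$ce_k\le\phi_k\le Ce_k,\qquad \|F(x_k+d)-F_k-B_kd\|\le C\big(\phi_k^\nu\|d\|+\|d\|^{1+\nu}\big). \tag{3}$$

The next two lemmas use Assumption 2.1 at a single iterate $x_k\in\Omega$. Their constants do not depend on $x_0$ or $\Delta_0$.

**Lemma 2.1:** If $0<\phi_k\le1$, then

$$Pred_k\ge(1-C\phi_k^\nu)\min\{1,\Delta_k/e_k\}\,f_k.$$

*Proof:* Choose $\bar d$ with $x_k+\bar d\in X^*$ and $\|\bar d\|=e_k$. By (3), $\|F_k+B_k\bar d\|\le C\phi_k^{1+\nu}$. For $t=\min\{1,\Delta_k/e_k\}$, the step $t\bar d$ is feasible. Convexity of the squared norm gives

$$q_k(d_k)\le q_k(t\bar d)\le(1-t)f_k+Ct\phi_k^{2+2\nu}+Ct\phi_k^3\le(1-t)f_k+Ct\phi_k^\nu f_k.\qquad\blacksquare$$

**Lemma 2.2:** There are $\varepsilon\in(0,1]$ and $K_0>0$ such that, whenever $0<\phi_k\le\varepsilon$,

$$Pred_k\ge\tfrac12\min\{1,\Delta_k/e_k\}\,f_k, \tag{4}$$

and $\rho_k<\eta_1$ implies $\phi_k\le K_0s_k^{1+\nu}$.

*Proof:* Inequality (4) follows from Lemma 2.1. Since $q_k(d_k)\le f_k$, we have $\|F_k+B_kd_k\|^2\le\phi_k^2+C\phi_ks_k^2$. Hence $\|F_k+B_kd_k\|\le\phi_k+Cs_k^2$.

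Put $\omega=\phi_k^\nu s_k+s_k^{1+\nu}$. As $s_k\le\bar\Delta$, we have $s_k^2\le C\omega$. Expanding $f(x_k+d_k)$ with (3) gives

$$|Ared_k-Pred_k|\le C\omega(\phi_k+\omega).$$

If $s_k\le e_k$, then $\omega\le C\phi_k^\nu s_k$ and $Pred_k\ge cs_k\phi_k$. Thus $|\rho_k-1|\le C\phi_k^\nu$, which excludes $\rho_k<\eta_1$ when $\varepsilon$ is small.

If $s_k>e_k$, then $\omega\le Cs_k^{1+\nu}$ and $Pred_k\ge f_k/2$. Thus $|\rho_k-1|\le C(y+y^2)$, where $y=s_k^{1+\nu}/\phi_k$. When $\rho_k<\eta_1$, this bounds $y$ away from zero. ■

Set $\alpha_i=-\log(1-\eta_i)$ for $i=1,2$, and $\beta=-\log\gamma_1$. Define

$$\Lambda=\frac1{2(1+\nu)\beta}+\max\left\{\frac1{\alpha_1},\ \frac1{\alpha_2}\Big(1+\frac{\log\gamma_2}{\beta}\Big)\right\},\qquad \chi=\exp(-1/\Lambda). \tag{5}$$

**Theorem 2.1:** Let Assumption 2.1 hold, and suppose that $\phi_{k_0}\le\varepsilon$ for some $k_0$. Then Algorithm 2.1 either stops at a solution or satisfies $f_k=O(\chi^k)$.

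*Proof:* By (4), the algorithm cannot stop at Step 2 from $k_0$ on. The residual never increases, and the radius decreases only when $\rho_k<\eta_1$. Lemma 2.2 and induction therefore give

$$\phi_k\le K\Delta_k^{1+\nu}\quad(k\ge k_0),\qquad K=\max\{\phi_{k_0}\Delta_{k_0}^{-1-\nu},\ K_0\gamma_1^{-1-\nu}\}. \tag{6}$$

Suppose that the run is infinite. By (3) and (6), $\Delta_k/e_k\ge c\phi_k^{-\nu/(1+\nu)}\ge c$. By (4), each iteration with $\rho_k\ge\eta_1$ therefore reduces $f$ by a fixed factor. In particular, the sum of $\phi_k^\nu$ over these iterations is finite.

If there are infinitely many such iterations, then $\phi_k\to0$. Otherwise $\Delta_k\to0$, and (6) gives the same conclusion. Hence $\Delta_k\ge e_k$ from some index $k_1$ on.

Among the iterations $k_1,\dots,k-1$, let $n_0$, $n_1$ and $n_2$ count those whose ratio lies in $(-\infty,\eta_1)$, $[\eta_1,\eta_2]$ and $(\eta_2,\infty)$, respectively. By Lemma 2.1, an iteration $j$ counted by $n_i$, $i=1,2$, satisfies $f_{j+1}\le(1-\eta_i+C\phi_j^\nu)f_j$. With $P=\log(1/f_k)$, the summability above gives

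$$\alpha_1n_1+\alpha_2n_2\le P+C.$$

Also $\Delta_k\le\bar\Delta\gamma_1^{n_0}\gamma_2^{n_2}$, so (6) gives

$$\beta n_0-n_2\log\gamma_2\le\frac{P}{2(1+\nu)}+C.$$

Consequently,

$$k-k_1\le\frac{P}{2(1+\nu)\beta}+n_1+\Big(1+\frac{\log\gamma_2}\beta\Big)n_2+C\le\Lambda P+C.$$

This is the claimed estimate. ■

**Remark 2.1** The hypothesis on $\phi_{k_0}$ holds whenever some cluster point solves (1). The error bound constant and the Hölder constant do not enter $\chi$.

We next show that (5) is exact. Prescribing a run and then interpolating its data is a familiar way to build worst-case examples [3]. Here the interpolant must also satisfy the error bound.

**Theorem 2.2:** Fix $\nu\in(0,1]$ and any parameters $\eta,\eta_1,\eta_2,\gamma_1,\gamma_2,\bar\Delta$. There are $F:\mathbb R^3\to\mathbb R^2$, $x_0$ and $\Delta_0$ for which the Gauss–Newton run satisfies Assumption 2.1, converges to a solution, and has $f_k\asymp\chi^k$.

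*Proof:* For $u\in\mathbb R$ and $v\in\mathbb R^2$, take

$$F(u,v)=\big(H,\ g(v)H^2\big),\qquad H=u+\psi(v),$$

with $\psi,g\in C^{1,\nu}(\mathbb R^2)$ to be chosen. The Jacobian is $\nu$-Hölder on bounded sets, and $\operatorname{dist}(x,X^*)\le|H|\le\|F(x)\|$ everywhere.

Let $i\in\{1,2\}$ index a term attaining the maximum in (5). Put $\Gamma=1$ if $i=1$, and $\Gamma=\gamma_2$ if $i=2$. For a sufficiently small $\epsilon>0$, define

$$\vartheta=\sqrt{1-\eta_i},\qquad b_j=\frac{\min\{\bar\Delta,1/2\}}{\gamma_2}\,\vartheta^{j/(1+\nu)},\qquad H_j=\epsilon b_j^{1+\nu}.$$

Thus $H_{j+1}=\vartheta H_j$. Let $a_j=(1,0)^T$ for even $j$, and $a_j=(0,1)^T$ for odd $j$.

Stage $j$ consists of the iterations performed at the $j$th distinct iterate $(u_j,v_j)$. At this point we will have

$$H=H_j,\qquad\nabla\psi=0,\qquad g=1,\qquad\nabla g=b_ja_j. \tag{7}$$

Start with $u_0=H_0$, $v_0=0$, $\psi(0)=0$ and $\Delta_0=b_0$.

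*The subproblem.* Let $\gamma_1b_j\le\Delta\le1/2$, and write $d=(H_j(y-1),\tau)$. By (7),

$$2q(d)=H_j^2y^2+H_j^4\big(2y-1+b_ja_j^T\tau\big)^2.$$

The unconstrained minimizers have $a_j^T\tau=1/b_j$, so they are infeasible. By convexity, the constrained minimizer lies on the boundary and is unique. Reflection symmetry gives $\tau=ta_j$.

Comparison with $(y,\tau)=(0,0)$ gives $2q(d)\le H_j^4$ and $|y|\le H_j$. In particular $2y-1<0$, so $t\ge0$. Since $\|d\|=\Delta$, we obtain

$$\Delta-2H_j\le t\le\Delta,\qquad H_j^2\le2Pred\le H_j^2+H_j^4. \tag{8}$$

*The data at trial points.* At the node $v_j+ta_j$, prescribe $g=1$ and $\nabla\psi=0$. There are two cases.

If $\Delta>b_j$, prescribe $\nabla g=0$, and choose the value of $\psi$ so that $H=2H_j$ at the trial point. The step is rejected, and the radius is multiplied by $\gamma_1$.

If $\Delta\le b_j$, choose the remaining data so that (7) holds at the trial point with index $j+1$. Then

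$$2Ared=\eta_iH_j^2+(1-\vartheta^4)H_j^4.$$

By (8), $\eta_i<\rho\le\eta_i+H_j^2$. The step is accepted, and the radius is multiplied by $\Gamma$.

By induction, all radii of stage $j$ lie in $[\gamma_1b_j,Cb_j]$ and are at most $\min\{\bar\Delta,1/2\}$. Hence the number of iterations in a stage is bounded uniformly in $j$, and the iterates converge.

*Interpolation.* Count $v_0$ as a node of stage $0$. Let $v,v'$ be two nodes, the earlier of which belongs to stage $j$. We claim that $\|v-v'\|\ge cb_j$. Within a stage, this follows from (8), because successive radii have ratio $\gamma_1$. For different stages, the coordinates along $a_{j+1}$ differ by at least $\gamma_1b_{j+1}-2H_{j+1}$.

The prescribed value of $\psi$ at a node of stage $j$ differs from $\psi(v_j)$ by at most $3H_j$. Therefore $|\psi(v)-\psi(v')|\le Cb_j^{1+\nu}$. Moreover, $\|\nabla g\|\le b_j$ at both nodes. The nodes form a bounded set, so the data of each function $\zeta\in\{\psi,g\}$ satisfy

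$$|\zeta(v')-\zeta(v)-\nabla\zeta(v)^T(v'-v)|\le C\|v'-v\|^{1+\nu},\qquad\|\nabla\zeta(v')-\nabla\zeta(v)\|\le C\|v'-v\|^\nu.$$

These inequalities extend by continuity to the closure of the node set. By Whitney's extension theorem [12, Chapter VI], bounded data satisfying them on a closed set extend to a $C^{1,\nu}$ function on the whole space. This defines $F$, and the algorithm performs the prescribed run.

*The rate.* If $N$ steps have been rejected by the end of stage $j$, then $b_0\Gamma^j\gamma_1^N\asymp b_j$. Every iteration $k$ of stage $j$ therefore satisfies

$$k=j\Big(1+\frac{\log\Gamma}\beta+\frac{\alpha_i}{2(1+\nu)\beta}\Big)+O(1)=j\alpha_i\Lambda+O(1).$$

Hence $f_k\asymp H_j^2\asymp\exp(-\alpha_ij)\asymp\chi^k$. ■

A square example is obtained by appending a zero component to $F$.

## III. Local Convergence Rate for the Newton Model

We now show that, for the Newton model, linear convergence also occurs on an open class of smooth problems. The following assumption is in force throughout this section, and we take $\nu=1$.

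**Assumption 3.1** $F$ is $C^\infty$ and satisfies a local error bound at $x^*\in X^*$. The rank $r$ of $J(x^*)$ satisfies $0<r<n$. Algorithm 2.1 uses the Newton model.

The next lemma is essentially known [2], [9].

**Lemma 3.1:** Near $x^*$, $f=\frac12\|G\|^2$ for a smooth map $G$ into $\mathbb R^r$ with surjective derivative. In particular, $X^*$ is locally a smooth manifold of dimension $l=n-r$.

*Proof:* After an orthogonal change of coordinates in $\mathbb R^m$, write $F=(F^1,F^2)$, with $DF^1(x^*)$ onto $\mathbb R^r$ and $DF^2(x^*)=0$. Suppose that $F^1(x)=0$, and let $\bar x$ be a solution nearest to $x$. As $x\to x^*$,

$$c_0\|x-\bar x\|\le\|F^2(x)-F^2(\bar x)\|\le o(1)\|x-\bar x\|.$$

Thus, near $x^*$, $F^2$ vanishes wherever $F^1$ does. Using $F^1$ as part of a coordinate system, we obtain $F^2=NF^1$ with a smooth matrix function $N$. Take $G=(I+N^TN)^{1/2}F^1$. ■

The Newton model depends only on $f$, so we may compute it from $G$. For $x$ near $x^*$, define

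$$T_x=\ker DG(x),\qquad W_x=\{D^2G(x)[\tau,\tau]:\tau\in T_x,\ \|\tau\|=1\},\qquad h_x(y)=\max_{z\in W_x}(-y^Tz).$$

We omit the subscript when $x=x^*$, and write $Q(\tau)=D^2G(x^*)[\tau,\tau]$ for $\tau\in T$. Since $T_x$ has a smooth orthonormal frame, the Hausdorff distance between $W_x$ and $W$ is $O(\|x-x^*\|)$.

These objects describe the curvature of $X^*$. If $\mathrm{II}$ is its second fundamental form, differentiation of $G=0$ gives $Q(\tau)=-DG(x^*)\,\mathrm{II}(\tau,\tau)$. Up to a common positive factor, $h(y)$ and $-h(-y)$ are therefore the largest and smallest principal curvatures in the normal direction $DG(x^*)^Ty$.

**Definition 3.1:** The set $X^*$ is *elliptic* at $x^*$ if $0\notin W$. It is *saddle-shaped* at $x^*$ if $h(y)>0$ for every $y\ne0$. In the latter case, its *curvature ratio* is

$$\kappa=\max_{y\ne0}\frac{h(-y)}{h(y)}.$$

A pair $(z,z')\in W\times W$ is *mutual* if $-z^Tz'=h(z)=h(z')>0$. We call $x^*$ *simple* if $r=1$, or if the least eigenvalue of the quadratic form $z^TQ$ is simple for every mutual pair $(z,z')$.

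Ellipticity, saddle shape and $\kappa$ depend only on the set $X^*$. We apply the same terms to $Q$. At a simple point, if $(z,z')$ is mutual, then $z'$ is the only point of $W$ attaining the maximum $h(z)$.

**Lemma 3.2:** Almost every homogeneous quadratic map $Q:\mathbb R^l\to\mathbb R^r$ is elliptic or saddle-shaped. Among the saddle-shaped maps, the simple ones form an open set of full measure.

*Proof:* A map is saddle-shaped exactly when $0$ is interior to the convex hull of $W$. If it is neither elliptic nor saddle-shaped, then $0$ lies on the boundary of that hull. Adding $z\|\tau\|^2$ to $Q$ translates $W$ by $z$, and the boundary of a convex set has measure zero. Fubini's theorem proves the first assertion.

Saddle shape is an open property. If $h\ge h_0>0$ on the unit sphere, every mutual pair has $\|z\|,\|z'\|\ge h_0$. Hence, as maps converge to a saddle-shaped map, limits of their mutual pairs are mutual. Multiple least eigenvalues persist in the limit, so simplicity is open as well.

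Suppose that $Q$ is not simple. There are unit vectors $\tau,\sigma,\xi$, with $\sigma\perp\xi$, such that $z=Q(\tau)$ and $z'=Q(\sigma)$ are mutual and

$$M\sigma=-\bar h\sigma,\qquad M\xi=-\bar h\xi,\qquad M'\tau=-\bar h\tau. \tag{9}$$

Here $\bar h=-z^Tz'>0$, and $M,M'$ are the symmetric matrices of $z^TQ,z'^TQ$. Since $\tau^TM\tau=\|z\|^2>0$, the vectors $\tau,\sigma,\xi$ are linearly independent. We count the independent affine conditions that the data $(z,z',\tau,\sigma,\xi)$ impose on $Q$.

If $z,z'$ are independent, the data have $2r+3l-4$ parameters. Equations (9) and the values at $\tau,\sigma$ impose $2l$ conditions on $M$ and $l+1$ conditions on $M'$. They impose two more on each of the $r-2$ components of $Q$ orthogonal to $z,z'$. The total is $2r+3l-3$.

If $z,z'$ are parallel, then $\tau$ is an eigenvector of $M$ with a positive eigenvalue. Thus $\tau,\sigma,\xi$ are orthonormal, and the data have $(r+1)+(3l-6)=r+3l-5$ parameters. There are $3l-3$ conditions on $M$ and $2(r-1)$ on the remaining components. The total is $2r+3l-5$.

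In both cases the conditions outnumber the parameters. The maps that are not simple therefore lie in a semialgebraic set of positive codimension. ■

The next lemma describes an exact step that is long compared with the residual. Such a step is nearly tangent, and it follows a direction of nearly extreme curvature.

**Lemma 3.3:** There is $\mu_0>0$ with the following property. Let $x\notin X^*$ be near $x^*$, and let $d$ solve the Newton subproblem at $x$ for some radius. Put $\phi=\|G(x)\|$, $s=\|d\|$ and $\mu=s+\phi/s$. If $\mu\le\mu_0$, there is $z\in W_x$ such that, with uniform constants,

$$G(x+d)=\tfrac12s^2\big(z+O(\mu)\big), \tag{10}$$

$$-G(x)^Tz=h_x(G(x))+O(\phi\mu), \tag{11}$$

$$Pred=\tfrac12\phi^2+\tfrac12s^2\big(h_x(G(x))+O(\phi\mu)\big). \tag{12}$$

*Proof:* Write $A=DG(x)$, $S=\sum_iG_i(x)\nabla^2G_i(x)$ and $p=G(x)+Ad$. Then $\|S\|\le C\phi$ and $q(d)=\frac12\|p\|^2+\frac12d^TSd$. The optimality conditions for a global minimizer [8, Theorem 4.1] provide $\lambda\ge0$ such that

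$$A^Tp+Sd+\lambda d=0,\qquad A^TA+S+\lambda I\succeq0,\qquad\lambda(\Delta-s)=0. \tag{13}$$

From $q(d)\le q(0)$ we obtain $\|p\|\le\phi+Cs^2$, and hence $\|Ad\|\le Cs\mu$. The singular values of $A$ are bounded away from zero. Therefore $d=s(\tau+O(\mu))$ for a unit vector $\tau\in T_x$. Set $z=D^2G(x)[\tau,\tau]$, so that $\tau^TS\tau=G(x)^Tz$.

Multiplying the first relation in (13) by $\tau^T$ gives

$$\lambda=-G(x)^Tz+O(\phi\mu).$$

Restricting the second relation to $T_x$ gives $\lambda\ge h_x(G(x))\ge-G(x)^Tz$. This proves (11).

Since $\lambda=O(\phi)$, the first relation also gives $\|p\|\le C\phi s\le Cs^2\mu$. Substitution into

$$G(x+d)=p+\tfrac12D^2G(x)[d,d]+O(s^3)$$

proves (10). Substitution into $q(d)$, together with (11), proves (12). ■

**Theorem 3.1:** Let $X^*$ be elliptic or saddle-shaped at $x^*$. There is $\delta>0$, depending only on $F$ and $x^*$, with the following property. Given a neighborhood $U$ of $x^*$, every run with $\Delta_0\le\delta$ and $x_0$ sufficiently close to $x^*$ stays in $U$. It either stops at a solution or converges to some $\bar x\in X^*$, with

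$$\|x_k-\bar x\|=O(f_k^{1/4})=O(\chi^{k/4}).$$

*Proof:* We first find $\delta,K_1>0$ such that every exact step that decreases $f$, with $\|x-x^*\|\le\delta$ and $s\le\delta$, satisfies

$$s^2\le K_1\phi. \tag{14}$$

Otherwise there is a sequence of such steps with $x\to x^*$, $s\to0$ and $\phi/s^2\to0$. Then $\mu\to0$. Since $\|G(x+d)\|<\phi$, equation (10) gives $z\to0$, so $0\in W$. By (11), any cluster point $y$ of the unit vectors $G(x)/\phi$ has $h(y)=0$. Thus $X^*$ is neither elliptic nor saddle-shaped, a contradiction.

Decrease $\delta$ so that the error bound holds on a neighborhood of the closed ball $\Omega$ of radius $\delta$ about $x^*$. Consider an accepted step with $x_k\in\Omega$, $s_k\le\delta$ and $\phi_k\le\varepsilon$. By (3), (4) and (14),

$$f_k-f_{k+1}\ge\tfrac\eta2\min\{1,s_k/e_k\}f_k\ge cs_k\phi_k^{-1/2}f_k.$$

As in the Łojasiewicz argument of [1], concavity of $t^{1/4}$ converts this into

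$$s_k\le C\big(f_k^{1/4}-f_{k+1}^{1/4}\big). \tag{15}$$

The radius increases only after an accepted boundary step, and then it is at most $\gamma_2(K_1\phi_0)^{1/2}$. If $x_0$ is close enough to $x^*$, induction therefore gives

$$\Delta_k\le\max\{\Delta_0,\gamma_2(K_1\phi_0)^{1/2}\}\le\delta,\qquad\|x_k-x_0\|\le Cf_0^{1/4},\qquad x_k\in U\cap\Omega. \tag{16}$$

Theorem 2.1 now applies, and summing (15) over the accepted steps proves the result. ■

**Theorem 3.2:** Let $X^*$ be saddle-shaped at $x^*$, and consider any infinite run converging to $x^*$.

(1) For any parameters, $s_k=\Delta_k$ for all large $k$, and $f_k\asymp\Delta_k^4$. In particular,

$$c\gamma_1^{4k}\le f_k\le C\chi^k.$$

(2) Suppose also that the parameters are standard, $\kappa\le3/2$, and $x^*$ is simple. Then $\Delta_{k+4}=\Delta_k/8$ for all large $k$, and

$$f_k\asymp8^{-k},\qquad\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}=8^{-1/4}.$$

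*Proof:* We discard finitely many iterations whenever necessary.

(1) Near $x^*$ we have $h_x(y)\ge c\|y\|$. Restricting the second relation in (13) to $T_x$ shows that $\lambda>0$. Hence $s_k=\Delta_k$.

Since $0<f_k\to0$, infinitely many steps are accepted. Denote their indices by $k_1<k_2<\cdots$, and put $D_j=\Delta_{k_j}$. Convergence of the iterates gives $D_j\to0$. For $k_j<k\le k_{j+1}$ we have $\Delta_k\le\gamma_2D_j$. Thus $\Delta_k\to0$, and the bound $\bar\Delta$ is inactive.

By (6) and (15),

$$\phi_k\le C\Delta_k^2,\qquad\|x_k-x^*\|\le Cf_k^{1/4}\le C\Delta_k,\qquad\sum_jD_j<\infty. \tag{17}$$

Lemma 3.3 therefore applies with $\mu=O(\Delta_k)$. Replacing $W_{x_k}$ by $W$ causes errors of the same order. Define the scaled trial residual

$$\widehat w_k=2G(x_k+d_k)/\Delta_k^2.$$

Equations (10) and (11) give

$$\operatorname{dist}(\widehat w_k,W)=O(\Delta_k),\qquad-G(x_k)^T\widehat w_k=h(G(x_k))+O(\phi_k\Delta_k). \tag{18}$$

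In particular, $\|\widehat w_k\|\asymp1$.

Put $w_j=\widehat w_{k_j}$. For $k_j<k\le k_{j+1}$ we have $G(x_k)=\frac12D_j^2w_j$, so $\phi_k\ge c\Delta_k^2$. Together with (17), this gives $f_k\asymp\Delta_k^4$. The lower bound follows from $\Delta_{k+1}\ge\gamma_1\Delta_k$, and the upper bound is Theorem 2.1.

(2) For $k_j<k\le k_{j+1}$, let $t_k=\Delta_k/D_j\le2$ be the ratio of the current radius to the last accepted one. By (12) and (18),

$$-w_j^T\widehat w_k=h(w_j)+O(D_j), \tag{19}$$

$$\rho_k=\frac{\|w_j\|^2-t_k^4\|\widehat w_k\|^2}{\|w_j\|^2+2t_k^2h(w_j)}+O(D_j). \tag{20}$$

The point $w_j$ is within $O(D_j)$ of $W$. Applying (19) with $k=k_{j+1}$ gives

$$h(w_{j+1})\ge-w_{j+1}^Tw_j-CD_j\ge h(w_j)-CD_j.$$

The sequence $h(w_j)$ is bounded above and away from zero, and $\sum D_j<\infty$. It therefore converges to some $\bar h>0$.

Let $(z,z',z'')\in W^3$ be any cluster point of $(w_j,w_{j+1},\widehat w_k)$, where $k_j<k\le k_{j+1}$. By (19),

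$$-z^Tz'=-z^Tz''=h(z)=h(z')=\bar h.$$

Thus $(z,z')$ is mutual, and simplicity gives $z''=z'$.

Since $z\in W$, we have $\|z\|^2\le h(-z)\le\kappa\bar h$. The same bound holds for $z'$. Also $\|z\|\|z'\|\ge\bar h$. Hence

$$a=\|z\|^2/\bar h\quad\text{and}\quad b=\|z'\|^2/\bar h$$

both lie in $[1/\kappa,\kappa]\subset[2/3,3/2]$. By (20), every cluster value of $\rho_k$ along indices with $t_k=t$ has the form

$$R(t)=\frac{a-t^4b}{a+2t^2}. \tag{21}$$

This expression increases with $a$ and decreases with $b$. Evaluating it at $(a,b)=(2/3,3/2)$ and $(3/2,2/3)$ gives Table I.

**TABLE I. The cycle of radius updates**

| $t$ | Bound on $R(t)$ | Step | Radius factor | Next $t$ |
|---|---|---|---|---|
| $2$ | $R\le-55/57$ | rejected | $1/4$ | $1/2$ |
| $1/2$ | $55/112\le R\le35/48$ | accepted | $1$ | $1$ |
| $1$ | $R\le5/21$ | either | $1/4$ | $1/4$ |
| $1/4$ | $R\ge1015/1216$ | accepted | $2$ | $2$ |

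These bounds are strictly separated from the relevant thresholds $0$, $1/4$ and $3/4$. The table therefore describes all sufficiently late iterations with the listed values of $t_k$. When $t_k=1$, the last accepted radius is the same whether or not the step is accepted, so the next value is $1/4$ in both cases.

After any accepted step, $t_k\in\{1/4,1,2\}$. The run thus enters the cycle and stays in it. The four radius factors have product $1/8$, so $\Delta_{k+4}=\Delta_k/8$ and $f_k\asymp\Delta_k^4\asymp8^{-k}$.

Finally, $\|x_k-x^*\|\le C\Delta_k$ by (17), while one endpoint of each accepted step is at least $\Delta_k/2$ from $x^*$. This gives the rate of the iterates. ■

**Corollary 3.1:** Let $X^*$ be saddle-shaped at a simple point $x^*$, with $\kappa<3/2$, and use the standard parameters. For each sufficiently small $\Delta_0$, every $x_0\notin X^*$ sufficiently close to $x^*$ generates an infinite convergent run with $f_k\asymp8^{-k}$.

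*Proof:* By continuity and Lemma 3.2, the hypotheses hold at all solutions near $x^*$. In view of Theorems 3.1 and 3.2, it remains to exclude termination.

Choose $x_0$ so close that $\phi_0\le\Delta_0^2$ and (16) gives $\Delta_k\le\Delta_0$. Then (6) holds with $K\le\max\{1,16K_0\}$. All steps lie on the boundary, so $\mu\le(1+K)\Delta_0$. For small $\Delta_0$, equations (10) and (11) give $\|G(x_k+d_k)\|\ge c\Delta_k^2>0$. ■

**Remark 3.1** Theorem 3.1 and Corollary 3.1 use $f$ only near $x^*$. Let $f$ be any smooth function satisfying the Polyak–Łojasiewicz inequality $\|\nabla f(x)\|^2\ge c(f(x)-f(x^*))$ near a local minimizer $x^*$. Its nearby minimizers form a smooth manifold, with positive definite Hessian on the normal spaces [9]. The Morse–Bott lemma then gives $f-f(x^*)=\frac12\|G\|^2$ locally, with $DG$ surjective. Both results therefore apply to such functions under the same curvature hypotheses.

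**Remark 3.2** The loss of superlinear convergence can be removed by changing the radius rule alone. If $\Delta+\phi/\Delta\le\mu_0$, then $\|G(x+d)\|\le C\Delta^2$. For boundary steps this is (10). For interior steps, $\lambda=0$ in (13) gives $p=O(\phi s)$, and the same bound follows. Thus the choice $\Delta_k=L\phi_k$, with $L>1/\mu_0$, gives $\phi_{k+1}=O(\phi_k^2)$ near $x^*$, the steps being accepted by Lemma 2.2. No curvature assumption is needed. This is the mechanism behind the rules in [5], [6], [15].

## IV. Examples

The following examples show when the hypotheses of Section III hold and what can happen when they fail.

**Example 4.1 (a saddle surface).** Let

$$F(x)=x_3+\tfrac12(\kappa x_1^2-x_2^2),\qquad\kappa\ge1.$$

At the origin, $r=1$, $W=[-1,\kappa]$, and the curvature ratio is $\kappa$. Corollary 3.1 applies whenever $\kappa<3/2$.

Some restriction on the ratio is needed for the constant $1/8$. For $\kappa=2$, the pair $(a,b)$ in (21) switches between $(2,1/2)$ and $(1/2,2)$ at each accepted step. Starting with $(a,b)=(2,1/2)$ and $t=1$, formula (21) produces the cycle

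$$t=1,\ 1,\ \tfrac14,\ 2,\ \tfrac12,\ 2,\ \tfrac12.$$

The second, fourth and sixth ratios are negative. The others are $3/8$, $63/80$, $63/80$ and $3/8$. The only other state that can follow an accepted step is $(a,b)=(2,1/2)$ with $t=1/4$, and it leads into this cycle. All threshold comparisons are strict. Hence infinite runs converging to solutions near the origin eventually satisfy $\Delta_{k+7}=\Delta_k/16$.

**Example 4.2 (random underdetermined systems).** Let

$$F(x)=Ax+\tfrac12M\,(x^TE_1x,\dots,x^TE_mx)^T.$$

Here $A$ is any fixed $m\times n$ matrix of rank $m$, and $M$ is any fixed invertible matrix. The $E_i$ are independent matrices from the Gaussian orthogonal ensemble.

*There are absolute constants $C_1,c_1>0$ such that, if $n\ge C_1m$, Corollary 3.1 applies at the origin with probability at least $1-\exp(-c_1n)$.*

To prove this, take $G=F$ and $l=n-m$. The map $Q$ has a density, so by Lemma 3.2 it is almost surely simple whenever it is saddle-shaped. Saddle shape and $\kappa$ are unaffected by $M$, so we may take $M=I$ when estimating them.

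For a unit vector $y$, $h(y)$ is the largest eigenvalue of a Gaussian orthogonal matrix of order $l$. Normalize the off-diagonal variance to $1/l$. The mean of this eigenvalue tends to $2$, and Gaussian concentration gives

$$\Pr\big(|h(y)-2|>0.1\big)\le2\exp(-cl)$$

for large $l$ (see [4]).

The unit sphere of $\mathbb R^m$ has a $1/10$-net with at most $21^m$ points. With probability at least $1-2\cdot21^m\exp(-cl)$, we have $1.9\le h\le2.1$ on this net. Since $h$ is sublinear, its extreme values on the sphere then satisfy

$$\max h\le2.1+\tfrac1{10}\max h,\qquad\min h\ge1.9-\tfrac1{10}\max h.$$

Thus $\max h\le7/3$, $\min h\ge5/3$ and $\kappa\le7/5$. Choosing $C_1$ large proves the claim. No bound on the condition number of $A$ or $M$ is required.

**Example 4.3 (oscillation along a flat solution set).** Let

$$F(u,v)=\big(u\,g(v),\ u^2g(v)^3\big),\qquad g(v)=\exp(-\epsilon v^2/2),\qquad\epsilon>0.$$

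This analytic system has $X^*=\{u=0\}$ and satisfies a local error bound at every solution.

*Suppose that $\epsilon\bar\Delta^2$ is sufficiently small, $\Delta_0=\bar\Delta$ and $0<v_0<\bar\Delta$. For every sufficiently small $u_0\ne0$, the even and odd iterates converge to two solutions at distance $\bar\Delta$. This holds for both the Gauss–Newton and the Newton model.*

To prove this, write the step at $(u,v)$ as $d=(u(y-1),\tau)$, so that the trial point is $(uy,v+\tau)$. We let $u\to0$. All estimates are uniform when $|v|$ stays in a compact subset of $(0,\bar\Delta)$.

For the Gauss–Newton model,

$$\frac{2q(d)}{u^2g^2}=(y-\epsilon v\tau)^2+u^2g^4(2y-1-3\epsilon v\tau)^2.$$

Its unconstrained minimizer has $\epsilon v\tau=-1$ and is infeasible, so the step lies on the boundary. Comparison with $(y,\tau)=(0,0)$ gives $y=\epsilon v\tau+O(u)$ and $\epsilon v\tau\le C|u|$.

For the Newton model, up to a quadratic polynomial in $(y,\tau)$ with coefficients $O(u^2)$,

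$$\frac{2q(d)}{u^2g^2}=(y-2\epsilon v\tau)^2+2\epsilon v\tau-(\epsilon+2\epsilon^2v^2)\tau^2.$$

This model is indefinite, so the step again lies on the boundary. Comparison with $(0,0)$ shows that $y$ is bounded. The minimizers therefore tend to the unique minimizer of the displayed expression on $|\tau|\le\bar\Delta$. That minimizer has $\tau=-\bar\Delta\operatorname{sign}v$ and $y=2\epsilon v\tau$.

In both cases, the boundary equation $u^2(y-1)^2+\tau^2=\bar\Delta^2$ now gives, for small $u$,

$$\tau=-\bar\Delta\operatorname{sign}v+O(u^2),\qquad0<|y|\le3\epsilon\bar\Delta^2.$$

Moreover, $q(d)/f(x)$ and $f(x+d)/f(x)$ are $O(\epsilon\bar\Delta^2)$. If $\epsilon\bar\Delta^2$ is small enough, then $|y|\le1/2$ and $\rho>\eta_1$. The step is accepted, and the radius remains $\bar\Delta$.

By induction, $0<|u_{k+1}|\le|u_k|/2$ and $v_{k+2}=v_k+O(u_k^2)$. For small $u_0$, the summable errors keep $v_k$ alternately near $v_0$ and $v_0-\bar\Delta$, which justifies the uniform estimates. The two subsequences converge, and their limits differ by $\bar\Delta$.

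Since $\bar\Delta$ may be arbitrarily small and $x_0$ arbitrarily close to the origin, the curvature hypothesis of Theorem 3.1 cannot be omitted.

## V. Conclusions

Under a local error bound and Hölder continuity of the Jacobian, the classical trust region method with exact steps and accurate models has the worst-case linear factor (5). This factor does not depend on the conditioning of the problem.

For the Newton model on smooth problems, the curvature of the solution set governs the iterates. Generic curvature ensures local convergence from a small initial radius, while a flat solution set permits permanent oscillation. Saddle-shaped solution sets exclude superlinear convergence of infinite runs. At simple points with curvature ratio at most $3/2$, the standard parameters give $f_k\asymp8^{-k}$. A radius equal to a sufficiently large multiple of the residual restores quadratic convergence. We have not determined the exact rate for general curvature ratios.
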